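# Conformal Hyperrectangles of Nearly Minimal Volume in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a conformal hyperrectangle for multi-target regression whose $p$ side lengths are all learned from one calibration set, by solving an assignment problem. In the absence of ties, its coverage has the same Beta law as univariate split conformal prediction, and each target is responsible for exactly a fraction $1/p$ of the miscoverage. Our main result is a finite-sample volume inequality that holds for every distribution and has no estimation term and no dependence on $p$. With only $p/\alpha$ calibration points, the expected geometric mean side length is within a constant factor of that of the smallest valid hyperrectangle with the same center. The factor is below $1.26$ at $\alpha=0.1$ for Gaussian errors with any covariance, and at most $1+2/\log(1/\alpha)$ for log-concave errors. In contrast, requiring equal marginal coverage can cost a factor of order $\sqrt{\log p}$, even for a known Gaussian law. We also show that the order $p/\alpha$ is necessary for any valid method satisfying the inequality.

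## 1 Introduction

Let $(X_1,Y_1),\ldots,(X_{n+1},Y_{n+1})$ be exchangeable, with responses in $\mathbb R^p$ and $p\ge2$. From the first $n$ pairs and a previously fitted model, we want a product of $p$ intervals such that

$$
\mathbb P\{Y_{n+1}\in\hat C(X_{n+1})\}\ge1-\alpha. \tag{1}
$$

Calibrating one scalar is enough for (1), but a hyperrectangle has $p$ side lengths. Their ratios determine how the errors are shared among the targets and how large the region is.

The conformal hyperrectangular regression (CHR) of Sampson and Chan (2024) estimates these ratios on one calibration set and the common scale on a second. Following Beran (1988), they call a region balanced if its marginal coverages agree. They prove asymptotic balance when the errors share a conditional law up to scale. They also connect balance with sharpness for conditionally i.i.d. targets, and find in simulations that balance costs little volume. This leaves three questions. Is the second calibration set needed? Can the targets be treated exactly alike without a model for the errors? How close to the minimal volume can one come?

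Recent work addresses parts of these questions. Fan and Sesia (2025) and Rousseau and Messoudi (2026) avoid the second split by enclosing a conformal region in a conservative hyperrectangle. Timans et al. (2025) and Wen et al. (2025) use ranks to equalize marginal coverage. In these methods the side ratios are governed by the marginal laws. Cleaveland et al. (2024) optimize the ratios on a separate split, and Lützow et al. (2026) optimize several calibration variables using scenario theory. The classical tolerance rectangles of Wald (1943) and Tukey (1947) have an exact coverage law, and those of Di Bucchianico et al. (2001) are asymptotically smallest for fixed $p$. We know of no earlier distribution-free hyperrectangle with a finite-sample comparison to the smallest one that is uniform in $p$.

We obtain such a comparison by changing what is balanced. Each miss is attributed to the target with the largest relative excess, and the targets receive equal shares of the misses. This can be done exactly, by a deterministic rule with no second split. It also controls the volume under arbitrary dependence, which equal marginal coverage does not.

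Several ingredients are known. Our thresholds are the extreme dual prices of an assignment game (Shapley and Shubik, 1971; Leonard, 1983). The dual objective is a conditional value-at-risk relaxation (Rockafellar and Uryasev, 2000). Beta laws for solutions of sampled convex programs appear in Campi and Garatti (2008), whose moment argument we follow, and for expected shortfall in Ramponi and Campi (2018). Ndiaye (2025) combines assignment and exchangeability to obtain conformal cells of equal probability, which are not hyperrectangles in general.

Section 2 describes the method. Sections 3, 4 and 5 treat its validity, balance and volume, and Section 6 concludes. The proofs are collected in the Appendix.

## 2 Assignment Hyperrectangles

Suppose that centers $\hat f_j$ and positive scales $\hat\sigma_j$ have been fitted on a training set, on which we condition throughout. For point regression, take $\hat\sigma_j\equiv1$. For quantile regression, take the midpoint and half-length of the fitted quantile interval. The scores

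$$
S_{ij}=|Y_{ij}-\hat f_j(X_i)|/\hat\sigma_j(X_i)
$$

are assumed positive. Each $w\in(0,\infty)^p$ defines a hyperrectangle and a size,

$$
C_w(x)=\prod_{j=1}^p\big[\hat f_j(x)-w_j\hat\sigma_j(x),\ \hat f_j(x)+w_j\hat\sigma_j(x)\big],
\qquad G(w)=\Big(\prod_{j=1}^pw_j\Big)^{1/p}.
$$

At every $x$, the $p$-th root of the volume of $C_w(x)$ is proportional to $G(w)$.

Assume for now that $m:=\alpha(n+1)=pk$ for an integer $k\ge1$. Put $L_{ij}=\log S_{ij}$ and $L_{i0}=0$. For a finite index set $I$ and nonnegative integers $r=(r_1,\ldots,r_p)$, an *$r$-assignment* is a partition $(A_0,\ldots,A_p)$ of $I$ with $|A_j|=r_j$ for $j\ge1$. The points outside $A_0$ are called *selected*. Define

$$
V(I,r)=\max_{r\text{-assignments}}\ \sum_{j=1}^p\sum_{i\in A_j}L_{ij}.
$$

Write $[n]=\{1,\ldots,n\}$ and $\mathbf k=(k,\ldots,k)$, and let $e_j$ be the $j$-th unit vector. *Assignment hyperrectangular regression* (AHR) uses the thresholds

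$$
T_j=\exp\{V([n],\mathbf k)-V([n],\mathbf k-e_j)\},\qquad j=1,\ldots,p. \tag{2}
$$

They can be computed in polynomial time from one assignment problem and one shortest path problem, as in Algorithm 1. The proof of Lemma 9 shows that the algorithm returns (2), whichever optimal assignment is used.

> **Algorithm 1** Assignment Hyperrectangular Regression
>
> **Input:** level $\alpha=pk/(n+1)$, fitted $\hat f$ and $\hat\sigma$, $n$ calibration pairs, test point $x$
>
> **Procedure:**
> 1. Compute $L_{ij}=\log S_{ij}$, and set $L_{i0}=0$.
> 2. Find an optimal $\mathbf k$-assignment $(A_0,\ldots,A_p)$ of $[n]$.
> 3. On the vertices $0,\ldots,p$, give the edge $l\to j$ the cost $c(l,j)=\min_{i\in A_l}(L_{il}-L_{ij})$, with $\min\emptyset=\infty$.
> 4. Let $\log T_j$ be the least cost of a path from $j$ to $0$.
>
> **Output:** $\hat C(x)=C_T(x)$

For example, when $p=2$ and $k=1$,

$$
T_1=\frac{\max_{i\ne i'}S_{i1}S_{i'2}}{\max_iS_{i2}},\qquad
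T_2=\frac{\max_{i\ne i'}S_{i1}S_{i'2}}{\max_iS_{i1}}.
$$

If the two column maxima come from different observations, these are the Bonferroni thresholds. If one observation holds both maxima, both sides shrink.

### 2.1 Remarks

For a general level with $\alpha(n+1)\ge p$, take $k=\lfloor\alpha(n+1)/p\rfloor$ and keep the first $n'=\lceil pk/\alpha\rceil-1$ observations. The attained level $pk/(n'+1)$ lies between $\alpha n'/(n'+1)$ and $\alpha$. Since $n'/(pk)<1/\alpha$, inequality (3) below and its Gaussian and log-concave consequences hold with the nominal $\alpha$.

The construction and Theorems 1, 2 and 4 use only the score vectors. They therefore also apply to Cartesian products of other nested prediction sets, such as highest density sets for multimodal targets.

## 3 Validity of Assignment Hyperrectangles

For a generic score vector $S$, put

$$
R_w=\max_j S_j/w_j,\qquad q(w)=\mathbb P(R_w>1).
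$$

For i.i.d. data, $q(T)$ is the miscoverage of AHR given the calibration set.

**Theorem 1.** *For exchangeable data, AHR satisfies (1). Each $T_j$ lies between the $m$-th and the $k$-th largest of $S_{1j},\ldots,S_{nj}$. If the data are i.i.d. and each $S_j$ has a continuous distribution, then*

$$
1-q(T)\sim\operatorname{Beta}(n+1-m,\ m),
$$

*and equality holds in (1).*

Thus the coverage varies no more than it would for split conformal prediction with a shape fixed in advance. The region is also always contained in the conformal Bonferroni hyperrectangle.

## 4 Balance

**Assumption NT** (no ties). The data are i.i.d., and each $S_j$ and each ratio $S_j/S_l$ with $j\ne l$ has a continuous distribution.

**Definition (Balance in responsibility).** Let $J=0$ if the test response is covered. Otherwise, let $J$ be the index maximizing $S_{n+1,j}/T_j$. The hyperrectangle is *balanced in responsibility* if $\mathbb P(J=1)=\cdots=\mathbb P(J=p)$.

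**Theorem 2.** *Under Assumption NT, AHR satisfies*

$$
\mathbb P(J=j)=\alpha/p,\qquad j=1,\ldots,p.
$$

*If, in addition, $(c_1S_1,\ldots,c_pS_p)$ has exchangeable coordinates for some unknown positive constants $c_j$, then the marginal coverages of AHR are also exactly equal.*

Without this symmetry the two notions of balance differ, and equal marginal coverage can be expensive. Define

$$
G^*(\alpha)=\inf\{G(w):q(w)\le\alpha\}.
$$

Let $G^{\rm bal}(\alpha)$ be the same infimum over those $w$ for which the probabilities $\mathbb P(S_j>w_j)$ all agree. Throughout, $Z$ is standard Normal with density $\varphi$, and $z_\alpha$ is defined by $\mathbb P(|Z|>z_\alpha)=\alpha$.

**Theorem 3.** *Let $S_j=|\varepsilon_j|$, where $\varepsilon\sim N_p(0,\Sigma)$ has positive variances. For fixed $\alpha\in(0,1)$, as $p\to\infty$,*

$$
\sup_\Sigma\frac{G^{\rm bal}(\alpha)}{G^*(\alpha)}=(1+o(1))\frac{\sqrt{2\log p}}{z_\alpha}.
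$$

These errors satisfy the identical conditional error distribution assumption of Sampson and Chan (2024). The loss is incurred by the population region that CHR estimates, so more data do not remove it.

As an illustration, take $\alpha=0.1$ and 100 standard Normal targets, of which 90 coincide and the other 10 are independent. Equal marginal coverage requires half-length $2.59$ for every target. Spending miscoverage $0.09$ on the block and $0.001$ on each other target gives half-lengths $1.70$ and $3.29$, with geometric mean $1.81$.

Balance in responsibility has a variational meaning under any dependence. Put

$$
x(w)=\mathbb E(\log R_w)_+,
$$

and assume NT and $\mathbb E|\log S_j|<\infty$ for all $j$. The function $\log G(w)+x(w)/\alpha$ is convex in $\log w$. Its derivative in $\log w_j$ is $1/p-\mathbb P(J=j)/\alpha$, with $J$ computed from $w$. Hence a hyperrectangle with shares $\alpha/p$ minimizes

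$$
\log G(w)+\mathbb E(\log R_w\mid R_w>1)
$$

among all $w$ with $q(w)=\alpha$. It has minimal log size up to the mean overshoot of a miss. The next section gives finite-sample forms of this statement.

## 5 Volume

Write $R_{w,i}=\max_jS_{ij}/w_j$. The following is our main result.

**Theorem 4.**

*(a) For every calibration set, and simultaneously for all $w\in(0,\infty)^p$,*

$$
G(T)\le G(w)\times\{\text{mean of the }m\text{ largest of }R_{w,1},\ldots,R_{w,n}\}.
$$

*Consequently, for i.i.d. data from any distribution,*

$$
\mathbb E\,G(T)\le\inf_w\ G(w)\Big\{1+\frac{\mathbb E(R_w-1)_+}{\alpha}\Big\}. \tag{3}
$$

*(b) Suppose the data are i.i.d., each $\log S_j$ is integrable with a continuous distribution, and $k\ge2$. Let $T'$ be the AHR thresholds computed from $n-1$ observations with $k-1$ in place of $k$, and let $\alpha'=p(k-1)/n$. Then $\mathbb E\,q(T')=\alpha'$, and for every $w$,*

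$$
\mathbb E\log G(T)\le\log G(w)+\frac{x(w)-\mathbb E\,x(T')}{\alpha'}. \tag{4}
$$

Split conformal prediction with a prescribed shape $w$ has size $G(w)$ times the $m$-th largest $R_{w,i}$. By part (a), competing with all shapes at once costs at most the replacement of the $m$-th largest value by the mean of the $m$ largest. Part (b) gives back the overshoot of the fitted region, which matters for heavy tails.

**Corollary 5.** *Let the data be i.i.d. with $S_j=|\varepsilon_j|$. The following bounds hold for every $p$.*

*(i) If $\varepsilon$ is centered Gaussian with any covariance, then*

$$
\mathbb E\,G(T)\le\frac{2\varphi(z_\alpha)}{\alpha z_\alpha}\,G^*(\alpha).
$$

*(ii) If $\varepsilon$ has a log-concave density, then*

$$
\mathbb E\,G(T)\le\Big\{1+\frac{2}{\log(1/\alpha)}\Big\}G^*(\alpha).
$$

*(iii) If $\varepsilon$ is centered multivariate $t_\nu$ with any scatter matrix, $k\ge2$ and $\alpha\le1/4$, then*

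$$
\mathbb E\log\frac{G(T)}{G^*(\alpha)}\le\frac1{\nu(k-1)}+C_\nu\,\alpha^{2/\nu},
$$

*where $C_\nu$ depends only on $\nu>0$.*

The Gaussian factor is about $1.254$, $1.193$ and $1.123$ at $\alpha=0.1$, $0.05$ and $0.01$. In (i) and (ii) the factor tends to one as $\alpha\to0$, uniformly in the dimension and the dependence, even at the smallest sample size $n+1=p/\alpha$. In (iii) the gap vanishes if also $k\to\infty$. The algorithm is the same in all three cases and estimates no covariance.

The proof of Theorem 4(a) uses only that there are $p$ disjoint groups of $k$ observations, the $j$-th lying on or beyond face $j$. So (3), and with it (i) and (ii), also holds for Wald's rectangles with $k$ observations removed per face. The optimal assignment is what gives Theorem 2 and inequality (4).

AHR needs $n+1\ge p/\alpha$. No valid method can achieve (3), even up to a constant, with a sample size of smaller order.

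**Theorem 6.** *Let $p\ge2$ and $\alpha<1/2$. Consider any possibly randomized rule mapping $n$ score vectors to thresholds $T\in[0,\infty)^p$. Suppose there is a finite $C$, which may depend on $n,p,\alpha$, such that for i.i.d. scores from every law on $(0,\infty)^p$ the rule satisfies (1) and $\mathbb E\,G(T)$ is at most $C$ times the right side of (3). Then*

$$
n+1\ge\frac{p}{5\log\{1/(1-2\alpha)\}}.
$$

*Moreover, as $p\to\infty$ with $\alpha$ fixed, $n+1\ge(e^{-\gamma}-o(1))\,p/\log\{1/(1-\alpha)\}$, where $\gamma$ is Euler's constant.*

For small $\alpha$ and large $p$, no finite constant is attainable below about $0.56\,p/\alpha$ observations, while AHR attains $C=1$ at $p/\alpha$.

## 6 Conclusion

One calibration set suffices to choose all the sides of a conformal hyperrectangle, with tight coverage and exactly equal shares of responsibility. The resulting region has nearly minimal side lengths, in geometric mean, for Gaussian, log-concave and multivariate $t$ errors in every dimension. Equal marginal coverage cannot give this guarantee, although it remains the natural requirement when each interval will be read on its own.

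We have not shown that the constants in Corollary 5 are sharp, and the sample size threshold is determined only up to a constant factor. Theorem 6 concerns the inequality over all distributions, so fewer observations may suffice within a parametric model. Our results are theoretical, and an empirical comparison remains to be made. Another open direction is a version with coverage and volume guarantees on overlapping covariate groups.

## 7 Appendix

We use two published dilation inequalities, both only for Corollary 5.

**Lemma 7** (Latała and Oleszkiewicz, 1999). *Let $\varepsilon$ be a centered Gaussian vector and $K$ a closed convex set with $K=-K$. If $\mathbb P(\varepsilon\notin K)\le a<1$, then $\mathbb P(\varepsilon\notin uK)\le\mathbb P(|Z|>uz_a)$ for all $u\ge1$.*

**Lemma 8** (Lovász and Simonovits, 1993; Guédon, 1999). *Let $\varepsilon$ be log-concave and $K$ a convex body with $K=-K$. Then $\mathbb P(\varepsilon\notin uK)\le\mathbb P(\varepsilon\notin K)^{(u+1)/2}$ for all $u\ge1$.*

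For $\theta\in\mathbb R^p$, set $\theta_0=0$ and $u_i(\theta)=\max_{0\le j\le p}(L_{ij}-\theta_j)$. Note that $u_i(\log w)=(\log R_{w,i})_+$. Summing $L_{ij}\le\theta_j+u_i(\theta)$ over an assignment gives

$$
V(I,r)\le\sum_{j=1}^pr_j\theta_j+\sum_{i\in I}u_i(\theta). \tag{5}
$$

The next lemma records classical properties of assignment prices (Leonard, 1983). We include a proof.

**Lemma 9.** *Let $k\ge1$ and $|I|\ge pk$. Put $t_j=V(I,\mathbf k)-V(I,\mathbf k-e_j)$ and $t_0=0$.*

*(a) For $a\notin I$ and $0\le j\le p$, the best value of a $\mathbf k$-assignment of $I\cup\{a\}$ that puts $a$ in $A_j$ is $V(I,\mathbf k)+L_{aj}-t_j$. Hence $V(I\cup\{a\},\mathbf k)=V(I,\mathbf k)+u_a(t)$.*

*(b) Equality holds in (5) for $r=\mathbf k$ and $\theta=t$. For every optimal $\mathbf k$-assignment of $I$, we have $t_j\le L_{ij}$ whenever $i\in A_j$.*

*(c) If $|I|>pk$, there is a $\theta$ giving equality in (5) for $r=\mathbf k$ such that $u_i(\theta)\ge V(I,\mathbf k)-V(I\setminus\{i\},\mathbf k)$ for all $i\in I$.*

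**Proof.** Part (a) follows by optimizing over $I$ after placing $a$.

Fix an optimal assignment and define $c(l,j)$ as in Algorithm 1. Along a simple path or cycle we may move, for each edge $l\to j$, the point attaining $c(l,j)$ from $A_l$ to $A_j$. The moved points are distinct, and the value falls by the total cost. A cycle preserves all class sizes, so no cycle has negative cost. The least path costs $d(l,j)$ are therefore attained on simple paths when finite, satisfy the triangle inequality, and have $d(0,0)=0$.

Call $\theta$ *supporting* if $\theta_l\le c(l,j)+\theta_j$ for all $0\le l,j\le p$. This says that $u_i(\theta)=L_{il}-\theta_l$ for all $l$ and $i\in A_l$. So a supporting vector gives equality in (5) for $r=\mathbf k$.

For (b), the vector $\theta_l=d(l,0)$ is supporting by the triangle inequality. Applying (5) with $r=\mathbf k-e_l$ gives $V(I,\mathbf k-e_l)\le V(I,\mathbf k)-d(l,0)$. Moving points along a cheapest path from $l$ to $0$ produces a $(\mathbf k-e_l)$-assignment with exactly this value. Thus $t_l=d(l,0)$, and $t$ is supporting. Also $t_l\le c(l,0)=\min_{i\in A_l}L_{il}$.

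For (c), $A_0$ is nonempty, so $\theta_l=-d(0,l)$ is finite. It is supporting because $d(0,j)\le d(0,l)+c(l,j)$. If $i\in A_0$, both sides of the claimed inequality vanish. If $i\in A_l$ with $l\ge1$, move points along a cheapest simple path from $0$ to $l$, which does not move $i$, and then delete $i$. This gives a $\mathbf k$-assignment of $I\setminus\{i\}$ with value

$$
V(I,\mathbf k)-d(0,l)-L_{il}=V(I,\mathbf k)-u_i(\theta).\qquad\blacksquare
$$

**Proof of Theorem 1.** Let $N=n+1$. By Lemma 9(a), point $i\in[N]$ is missed by the region built from the other $n$ points if and only if

$$
V([N],\mathbf k)>V([N]\setminus\{i\},\mathbf k).
$$

Such a point is selected in every optimal assignment of $[N]$, so there are at most $m$ of them. By exchangeability, the miscoverage is at most $m/N=\alpha$.

By Lemma 9(b), at least $k$ scores in column $j$ are greater than or equal to $T_j$, which gives the upper bound on $T_j$. An optimal $(\mathbf k-e_j)$-assignment selects $m-1$ points, so it leaves out one of the $m$ highest in column $j$. Adding that point to $A_j$ gives the lower bound.

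For the Beta law, let $K$ index $s$ further i.i.d. observations. All of them are covered by $C_T$ if and only if

$$
V([n]\cup K,\mathbf k)=V([n],\mathbf k). \tag{6}
$$

Indeed, if all are covered, then $u_a(\log T)=0$ for $a\in K$, and (5) with Lemma 9(b) gives (6). If one is missed, Lemma 9(a) shows that adding it alone increases the value.

Two assignments with different selected sets have different values almost surely. To see this, choose a row selected by only one of them, condition on all other rows, and use continuity. Hence the optimal selected subset of $[n]\cup K$ is almost surely unique, and by symmetry it is uniform over the subsets of size $m$. Event (6) says that it lies in $[n]$. Therefore

$$
\mathbb E\{1-q(T)\}^s=\binom nm\Big/\binom{n+s}m=\prod_{a=1}^s\frac{n-m+a}{n+a},\qquad s\ge1.
$$

These are the moments of $\operatorname{Beta}(n+1-m,m)$, and moments determine a law on $[0,1]$. $\blacksquare$

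**Proof of Theorem 2.** Let $N=n+1$ and $t=\log T$. Under NT, conditioning on the calibration set shows that the numbers $L_{Nj}-t_j$, $0\le j\le p$, are almost surely distinct. By Lemma 9(a), every optimal assignment of $[N]$ then places $N$ in $A_J$.

The same argument applies to every index, so the optimal assignment of $[N]$ is almost surely unique. Exchangeability gives $\mathbb P(J=j)=k/N=\alpha/p$.

Multiplying column $j$ of the scores by $c_j$ adds $r_j\log c_j$ to $V(I,r)$. It therefore multiplies $T_j$ by $c_j$ and leaves the other thresholds, and all coverage events, unchanged. Permuting the columns permutes the thresholds. Under the additional assumption, the events $\{S_{Nj}>T_j\}$ thus have equal probability. $\blacksquare$

**Proof of Theorem 3.** By rescaling, assume unit variances. Since $\mathbb P(|Z|>u)\le e^{-u^2/2}$, the choice $w_j=\sqrt{2\log(p/\alpha)}$ is valid and has equal marginal coverage. Every valid $w$ has $w_j\ge z_\alpha$ for all $j$. This proves the upper bound.

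For the lower bound, let $s=\lceil p/\log p\rceil$ coordinates be independent, and let the remaining ones all equal one further independent standard Normal variable. Equal marginal coverage forces a common half-length $v$, and validity requires $\mathbb P(|Z|\le v)^s\ge1-\alpha$. Hence

$$
G^{\rm bal}(\alpha)\ge(1-o(1))\sqrt{2\log s}=(1-o(1))\sqrt{2\log p}.
$$

Fix $\delta\in(0,\alpha)$. Give the repeated coordinates half-length $z_{\alpha-\delta}$ and the others $\sqrt{2\log(s/\delta)}$. This choice is valid by the union bound. Its geometric mean tends to $z_{\alpha-\delta}$, because $(s/p)\log\log p\to0$. Letting $\delta\downarrow0$ gives $G^*(\alpha)\to z_\alpha$. $\blacksquare$

**Proof of Theorem 4.** For (a), take an optimal assignment of $[n]$, with selected set $A$. By Lemma 9(b),

$$
G(T)^m=\prod_{j=1}^pT_j^k\le\prod_{j=1}^p\prod_{i\in A_j}S_{ij}\le G(w)^m\prod_{i\in A}R_{w,i}.
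$$

Since $|A|=m$, the arithmetic–geometric mean inequality yields

$$
\frac{G(T)}{G(w)}\le\frac1m\sum_{i\in A}R_{w,i}\le1+\frac1m\sum_{i=1}^n(R_{w,i}-1)_+.
$$

The first inequality gives the deterministic claim. Taking expectations and using $n/m\le1/\alpha$ gives (3).

For (b), write $\mathbf k'=(k-1,\ldots,k-1)$, $V=V([n],\mathbf k)$, $V'=V([n],\mathbf k')$ and $t=\log T$. Let $\theta$ be given by Lemma 9(c) for $\mathbf k'$. Apply (5) to the pairs $(\mathbf k',t)$ and $(\mathbf k,\theta)$, and recall that it is an equality for $(\mathbf k,t)$ and $(\mathbf k',\theta)$. This gives

$$
\sum_jt_j\le V-V'\le\sum_j\theta_j.
$$

Put $\Delta_i=V'-V([n]\setminus\{i\},\mathbf k')$, so that $u_i(\theta)\ge\Delta_i$. Then

$$
(k-1)\sum_jt_j\le(k-1)\sum_j\theta_j=V'-\sum_{i=1}^nu_i(\theta)\le V'-\sum_{i=1}^n\Delta_i.
$$

Bounding $V'$ by (5) at $\log w$, we obtain

$$
p(k-1)\log G(T)\le p(k-1)\log G(w)+\sum_{i=1}^n\big\{(\log R_{w,i})_+-\Delta_i\big\}.
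$$

By Lemma 9(a), $\Delta_i=(\log R_{T^{(i)},i})_+$, where $T^{(i)}$ is computed from $[n]\setminus\{i\}$ with $k-1$ in place of $k$. This vector is independent of row $i$ and distributed as $T'$. So $\mathbb E\Delta_i=\mathbb E\,x(T')$.

All terms are integrable, since the assignment values are bounded in absolute value by $\sum_{i,j}|L_{ij}|$. Taking expectations and dividing by $p(k-1)=n\alpha'$ proves (4). The identity $\mathbb E\,q(T')=\alpha'$ is Theorem 1. $\blacksquare$

**Proof of Corollary 5.** Fix $w$ with $q(w)\le\alpha$ and put $K=\prod_j[-w_j,w_j]$. Then

$$
\mathbb E(R_w-1)_+=\int_1^\infty\mathbb P(\varepsilon\notin uK)\,du.
$$

In case (i), Lemma 7 bounds this by $\mathbb E(|Z|/z_\alpha-1)_+=2\varphi(z_\alpha)/z_\alpha-\alpha$. In case (ii), Lemma 8 bounds it by $\int_1^\infty\alpha^{(u+1)/2}du=2\alpha/\log(1/\alpha)$. Substitute in (3) and take the infimum over $w$.

For (iii), write $\varepsilon=\sqrt\nu\,\xi/\chi_\nu$, where $\xi$ is centered Gaussian and independent of the chi variable $\chi_\nu$. The constant $C_\nu$ may change from line to line. For some $b=b(\nu)>0$,

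$$
F(y):=\mathbb P(\chi_\nu<\sqrt\nu\,y)=by^\nu h(y),\qquad
h(y)=\int_0^1\nu s^{\nu-1}e^{-\nu y^2s^2/2}\,ds.
$$

The function $h$ is decreasing, and $1-\nu y^2/2\le h(y)\le1$.

For any $v\in(0,\infty)^p$, put $W_v=\max_j|\xi_j|/v_j$ and $\Lambda(v)=b\,\mathbb EW_v^\nu$. We have $\mathbb P(R_v>u)=\mathbb EF(W_v/u)$, which for $u\ge1$ lies between $u^{-\nu}q(v)$ and $u^{-\nu}\Lambda(v)$. Integrating against $du/u$ over $[1,\infty)$ gives

$$
q(v)/\nu\le x(v)\le\Lambda(v)/\nu. \tag{7}
$$

Let $\mu$ be the median of $W_w$. Then $F(\mu)\le2q(w)\le2\alpha\le1/2$. So $\mu\le F^{-1}(1/2)$, and $h(\mu)$ is bounded below by a positive constant depending only on $\nu$. It follows that $\mu^\nu\le C_\nu\alpha$. Lemma 7, applied to $\xi$ and $\mu K$ with $a=1/2$, gives $\mathbb EW_w^{\nu+2}\le C_\nu\mu^{\nu+2}$. Therefore

$$
\Lambda(w)\le q(w)+\tfrac12b\nu\,\mathbb EW_w^{\nu+2}\le\alpha(1+C_\nu\alpha^{2/\nu}).
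$$

Choose $\lambda=\{\Lambda(w)/\alpha'\}^{1/\nu}$, so that $\Lambda(\lambda w)=\alpha'$. By (7) and $\mathbb E\,q(T')=\alpha'$,

$$
x(\lambda w)\le\alpha'/\nu\le\mathbb E\,x(T').
$$

Inequality (4) at $\lambda w$ now gives $\mathbb E\log G(T)\le\log G(w)+\log\lambda$. Since $\alpha/\alpha'<k/(k-1)$,

$$
\log\lambda\le\frac1{\nu(k-1)}+C_\nu\alpha^{2/\nu}.
$$

Taking the infimum over $w$ completes the proof. $\blacksquare$

**Proof of Theorem 6.** Fix any ordered data set $D$, and let $w(D)$ be its vector of column maxima. Under the empirical law of $D$ we have $R_{w(D)}\le1$, so the right side of (3) is at most $G(w(D))$. A sample of size $n$ from that law equals $D$ with probability at least $n^{-n}$. Hence, averaging only over the rule's own randomization,

$$
\mathbb E\{G(T)\mid D\}\le Cn^n\,G(w(D))\qquad\text{for every }D. \tag{8}
$$

Now take $S_{ij}=\exp(ME_{ij})$, where $M>0$ and the $E_{ij}$ are independent standard exponentials. Put

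$$
H=\frac1p\sum_{j=1}^p\max_{i\le n}E_{ij},
$$

so that $G(w(D))=e^{MH}$. By (8) and Markov's inequality, for every $\delta>0$,

$$
\mathbb P\{G(T)^{1/M}>e^{H+\delta}\}\le Cn^ne^{-M\delta}.
$$

Given $T$, the coverage is zero if some $T_j\le1$. Otherwise it is

$$
\prod_j(1-T_j^{-1/M})\le\exp\Big(-\sum_jT_j^{-1/M}\Big)\le\exp\{-p\,G(T)^{-1/M}\}.
$$

Thus (1) implies $1-\alpha\le\mathbb E\exp(-pe^{-H-\delta})+Cn^ne^{-M\delta}$. The law of $H$ does not depend on $M$. Letting $M\to\infty$ and then $\delta\downarrow0$ gives

$$
\alpha\ge\mathbb E\{1-\exp(-pe^{-H})\}.
$$

The maximum of $n$ standard exponentials has mean $\sum_{i\le n}1/i\le\log(n+1)+\gamma$ and variance at most $\pi^2/6$. So $\operatorname{Var}H\le\pi^2/(6p)$, and Cantelli's inequality gives, for every $y>0$,

$$
\alpha\ge\frac{y^2}{y^2+\pi^2/(6p)}\left[1-\exp\Big\{-\frac{p\,e^{-\gamma-y}}{n+1}\Big\}\right].
$$

For $y=1$ and $p\ge2$, the first factor exceeds $1/2$, and $e^{\gamma+1}<5$. Rearranging gives the first bound. Taking $y=p^{-1/4}$ gives the second. $\blacksquare$
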